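# Why LV-Dumb Works: Score Search Is Minimax Optimal for PAG Adjacencies Until the Sample Size Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent variables, a score-optimal directed acyclic graph (DAG) can contain adjacencies that are absent from the true partial ancestral graph (PAG). Hybrid algorithms remove them by testing. Yet LV-Dumb, which keeps them, often does as well or better in simulation.

We give a finite-sample explanation for well-conditioned linear Gaussian models with randomly perturbed parameters, with no sparsity or strong faithfulness assumption. Suppose there are $p$ measured variables and the sparsest Markov DAG has $e$ extra edges. First, with polynomially many samples, a score-optimal DAG makes $O(e+p)$ adjacency errors. Second, every algorithm makes at least $(1-o(1))e$ errors on some such model, even with exponentially many samples. Third, exhaustive testing can delete almost all true edges at those same sample sizes, even when $e=0$.

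Thus, for $e\ge p$, LV-Dumb with an exact score search and a suitable penalty is minimax optimal up to a factor depending only on the condition number. Latent variables raise the sample complexity of approximate adjacency recovery from polynomial to exponential.

## 1 Introduction

Algorithms for causal discovery with latent variables are usually justified by their behavior under perfect independence information. By that standard, FCI (Spirtes et al., 2000) and GFCI (Ogarrio et al., 2016) are correct and a search over DAGs is not. Ramsey, Andrews and Spirtes (2025) report a different ranking in finite samples. Their heuristic *LV-Dumb* returns the PAG of a DAG found by the score search BOSS. It has higher adjacency recall than the correct hybrids BOSS-FCI and GRaSP-FCI, and it is close to their targeted-testing algorithm FCIT.

They attribute the weakness of FCI-style search to the *repeated testing problem*: among many conditioning sets, one may make a true dependence look like an independence. The following property isolates the algorithms at risk.

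**Definition 1 (Exhaustive output).** A graph is *$\tau$-exhaustive* if the sample partial correlations satisfy $|\hat\rho_{uv\mid S}|>\tau$ for all adjacent $u,v$ and all $S\subseteq \mathrm{Adj}(u)\setminus\{v\}$.

Without a depth limit, FCI, GFCI, BOSS-FCI and GRaSP-FCI all return exhaustive graphs. For Fisher's test at a fixed level, $\tau$ is of order $N^{-1/2}$, where $N$ is the sample size.

Earlier finite-sample theory mostly excludes such accidents by assumption. Colombo et al. (2012) analyze FCI under strong faithfulness, a condition that Uhler et al. (2013) show to be restrictive. Without latent variables, Spirtes and Zhang (2014) weaken it to $k$-triangle faithfulness, and Jahn et al. (2026) control false discoveries under a very weak faithfulness condition and a degree bound. For score search, Raskutti and Uhler (2018) weaken the population assumptions, while van de Geer and Bühlmann (2013) impose sparsity and signal conditions on every variable ordering. Claassen and Heskes (2012) study DAG approximations to latent variable models in the population limit. Evans (2020) shows that discriminating paths are hard to resolve near independence.

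Two questions remain. A score search also examines exponentially many conditioning sets, so why should it escape repeated testing? And can some better testing strategy safely remove its extra edges? We answer both for adjacencies.

Sections 2 and 3 describe the models and the search. Section 4 states the guarantees, and the appendices contain the proofs.

**Contributions.**

- An identity that recovers the skeleton of a DAG from the geometry of its Gaussian model. It implies that fitting well with few edges forces accuracy.
- A polynomial-sample error bound for LV-Dumb, for graphs of any density and any latent structure.
- A lower bound of the same order for all algorithms, valid up to exponential sample sizes.
- An exponential separation between score search and exhaustive testing.

## 2 Graphical Preliminaries

After latent variables are marginalized, a linear Gaussian DAG model on $p\ge2$ measured variables takes the form
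$$\mathbf x=B\mathbf x+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\Omega),\qquad \Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}.$$
Here $B$ is strictly lower triangular in a causal order. The graph $G$ has an edge $u\to v$ or $u\leftrightarrow v$ whenever $B_{vu}$ or $\Omega_{uv}$, respectively, is not fixed at zero. Every $m$-separation in $G$ is a conditional independence (Koster, 1999). Two variables are adjacent in the true PAG $\mathcal P$ exactly when no set $m$-separates them. If $G$ is a maximal ancestral graph (MAG), then $G$ and $\mathcal P$ have the same adjacencies (Richardson and Spirtes, 2002).

Write $|H|$ for the number of edges of $H$. Write $d(H,H')$ for the number of pairs adjacent in exactly one of $H,H'$.

We randomize parameters in the manner of smoothed analysis (Spielman and Teng, 2004).

**Definition 2 (Smoothed model).** Let $0<\sigma\le1$. In a *smoothed model*, $m$ parameters $\theta_1,\dots,\theta_m$ are independent, each with density at most $1/\sigma$. All other parameters are fixed arbitrarily. We allow two types:

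- **(a)** $\theta$ consists of entries of $B$, and the latent structure is arbitrary.
- **(b)** $G$ is a MAG, and $\theta$ consists of the parameters of all its edges.

For $K\ge1$, a draw is *$K$-regular* if the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and all $|B_{vu}|\le K$.

**Definition 3 (Excess).** Let $D$ have the fewest edges among DAGs whose $d$-separations all hold in $G$. The *excess* of the model is $e=|D|-m$.

Every adjacency of $\mathcal P$ is in $D$, and $\mathcal P$ has at least $m$ adjacencies. Hence
$$d(D,\mathcal P)\le e.\tag{1}$$
Equality holds for type (b), where $e$ is the number of edges that a testing phase would have to remove from $D$.

For an ordering $\pi$ and $u$ before $v$, let $\beta^\pi_{vu}$ be the coefficient of $u$ in the population regression of $v$ on all its predecessors. A DAG $H$ *$\varepsilon$-fits* $\Sigma$ if, for some topological order $\pi$ of $H$, every nonadjacent pair has $|\beta^\pi_{vu}|\le\varepsilon$.

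**Conventions.** Put $\Lambda=2pK/\sigma$. The letter $C$ denotes an absolute constant that may change between occurrences. Probabilities and expectations cover both $\theta$ and $N$ independent observations, with sample covariance $\hat\Sigma=N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$.

## 3 The LV-Dumb Algorithm

Let $\hat s^2_{v\mid S}$ be the sample residual variance of $v$ given $S$. The score of a DAG, to be minimized, is $\mathrm{dev}(H)+\lambda|H|$, where
$$\mathrm{dev}(H)=N\Big(\sum_v\log\hat s^2_{v\mid \mathrm{pa}_H(v)}-\log\det\hat\Sigma\Big)\ge0.$$
BIC corresponds to $\lambda=\log N$.

LV-Dumb searches for a DAG $\hat H$ and returns its PAG, which has the same adjacencies. We call the search *successful* if $\hat H$ scores at least as well as $D$. An exact search is always successful. Theorem 1 also covers unsuccessful searches, provided their output fits.

## 4 Theoretical Guarantees

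### 4.1 Accuracy of Sparse DAGs That Fit

**Theorem 1.** Fix a smoothed model, $\varepsilon>0$ and an integer $c\ge1$. Outside an event of probability at most $p!\,(\Lambda^C\varepsilon)^c$, the following holds. If the draw is $K$-regular, then every DAG $H$ that $\varepsilon$-fits $\Sigma$ satisfies
$$d(H,D)\le K^2\big(|H|-|D|+2e+2c\big).$$

*Intuition.* Exhaustive testing chooses a conditioning set separately for each edge. A DAG takes all its conditioning sets from one ordering. The $p!$ orderings can pay for only about $p\log p/\log(1/\varepsilon)$ independent coincidences in total. The difficulty is that one coincidence might change many adjacencies. Lemma 1 in Appendix A shows that a DAG must pay for such a change with surplus edges.

### 4.2 Accuracy of LV-Dumb

**Theorem 2.** Suppose $N\ge\Lambda^C$ and $\log N\le\lambda\le\sqrt N$. In every smoothed model, a successful search satisfies
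$$
\mathbb E\big[d(\hat H,\mathcal P)\,\mathbf 1_{K\text{-regular}}\big]\le(2K^2+1)e+CK^2\left(1+\frac{p\log p}{\log N}+\frac{\min\{p^2,(|D|+p)\log p\}}{\lambda}\right).
$$

For $\lambda\ge p$, the bound is $O(K^2(e+p))$, however many edges the true graph has.

### 4.3 Limits on Removing the Extra Edges

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $p\ge C_0$, $1\le e\le p^2/100$ and $N\le\exp(p/10)$. For every estimator $\hat{\mathcal P}$, there is a smoothed model of type (b), with $\sigma=p^{-C_0}$, excess at most $e$ and all draws $12$-regular, such that
$$\mathbb E\,d(\hat{\mathcal P},\mathcal P)\ge e-C_0e^{3/4}.$$

*Intuition.* Many variables $X_i$ are adjacent to exactly one member of a pair $Y,Z$. A hidden conditioning set separates them from the other member. There are exponentially many candidates for that set, and about as many support the wrong member as the right one. Keeping both adjacencies then costs as much, on average, as guessing.

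The construction also limits orientation. Its PAG contains $Y\to Z$ or $Z\to Y$, with coefficient close to $1$. No estimator finds the direction with probability above $1/2+o(1)$.

### 4.4 Failure of Exhaustive Testing

**Theorem 4.** Consider the DAG with $4n$ roots, $n$ sinks and an edge from each root to each sink. Let the error variances be $1$ and the coefficients be independent $\mathcal N(0,1/(400n))$. For every $\delta\in(0,1)$ there is $a>0$ such that the following holds with probability tending to $1$ as $n\to\infty$, uniformly in $N\ge n^2$. Every $\tau$-exhaustive graph with $\tau\ge\exp(-an)$ contains at most a fraction $\delta$ of the true edges.

This model has $e=0$ and is $2$-regular except with exponentially small probability. By Theorem 2, a BIC-optimal DAG recovers all but a vanishing fraction of its edges from polynomially many samples. An exhaustive testing phase at a fixed level then deletes almost all of them, unless $N$ is exponential in $p$.

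### 4.5 Summary Corollary

**Corollary.** Fix $K\ge12$. Let $\mathcal M$ consist of the smoothed models with $\sigma=p^{-C_0}$, excess at most $e$ and all draws $K$-regular. Suppose
$$p\le e\le p^2/100,\qquad \Lambda^C\le N\le\exp(p/10).$$
Then, as $p\to\infty$, LV-Dumb with a successful search and $\lambda=p$ satisfies
$$(1-o(1))\,e\;\le\;\inf_{\hat{\mathcal P}}\sup_{\mathcal M}\mathbb E\,d(\hat{\mathcal P},\mathcal P)\;\le\;\sup_{\mathcal M}\mathbb E\,d(\hat H,\mathcal P)\;\le\;CK^2e.$$
The same holds for BIC when $e\ge p^2/\log N$.

*Proof.* Combine Theorems 2 and 3. ∎

## 5 Discussion and Conclusion

The repeated testing problem has an avoidable part and an unavoidable part. Without latent variables, score search reduces the adjacency error from order $p^2$ to $O(p)$ at polynomial sample sizes. With latent variables, an error equal to the excess can persist until the sample size is exponential. This applies to FCIT, to score searches over MAGs, and to every other method.

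The results have several limits. The lower bound is a worst case over smoothed models, so targeted testing can still help on particular graphs. The upper bound concerns adjacencies only, its polynomial exponents are not optimized, and it weakens as $K$ grows. BOSS is a heuristic, and we do not prove that it is successful in the sense of Section 3. Finally, we have not determined whether the factor $K^2$ or the term $p\log p/\log N$ is sharp.

## Appendix A: Proof of Theorem 1

### A.1 Reading Adjacencies from a Projection

Give the symmetric $p\times p$ matrices the inner product $\langle A,A'\rangle_\Sigma=\mathrm{tr}(A\Sigma A'\Sigma)$. For vectors $x,y$, put $x\circ y=(xy^\top+yx^\top)/\sqrt2$. Then
$$\langle x\circ y,x'\circ y'\rangle_\Sigma=(x^\top\Sigma x')(y^\top\Sigma y')+(x^\top\Sigma y')(y^\top\Sigma x').\tag{2}$$
We identify $A$ with the perturbation $\dot\Sigma=\Sigma A\Sigma$.

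Fix an ordering $\pi$ and a vertex $v$ with predecessor set $P$. Let $r_v$ be the coefficient vector of the residual of $v$ on $P$. Let $w_{vu}$ be column $u$ of $\Sigma_{PP}^{-1}$, padded with zeros. Differentiating $\Sigma_{PP}^{-1}\Sigma_{Pv}$ gives $\dot\beta^\pi_{vu}=w_{vu}^\top\dot\Sigma r_v$. Hence
$$\nabla\beta^\pi_{vu}=r_v\circ w_{vu}/\sqrt2.$$
By (2), gradients with different $v$ are orthogonal. Those with the same $v$ have Gram matrix $\frac12(r_v^\top\Sigma r_v)\Sigma_{PP}^{-1}$.

For a DAG $H$ with a chosen topological order $\pi$, let $Q_H$ be the orthogonal projection onto the span of the gradients of its nonadjacent pairs. Then $I-Q_H$ has rank $|H|+p$. On a $K$-regular draw, the Gram matrices have eigenvalues at least $1/(2K^2)$, so
$$\|Q_HA\|_\Sigma^2\le2K^2\sum_{\text{nonadjacent pairs}}(\dot\beta^\pi_{vu})^2.\tag{3}$$

Write $\|\cdot\|_1$ for the trace norm. The identity (4) below is a linear-algebraic analogue of the fact that the characteristic imset records adjacencies (Studený et al., 2010). It does not require $\Sigma$ to be Markov to $H$.

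**Lemma 1.** If the eigenvalues of $\Sigma$ lie in $[1/K,K]$, then any two DAGs, with any topological orders, satisfy
$$d(H,H')\le K^2\|Q_H-Q_{H'}\|_1.$$

*Proof.* Define quadratic forms $\phi_{ab}(A)=A_{ab}(\Sigma A\Sigma)_{ab}$, and let $\Phi_{ab}$ be the corresponding self-adjoint operators. We claim that, for $a\ne b$,
$$2\,\mathrm{tr}(\Phi_{ab}Q_H)=\mathbf 1\{a,b\text{ are nonadjacent in }H\}.\tag{4}$$

Fix $v$, with predecessor set $P$, and list $P\setminus\mathrm{pa}(v)$ as $u_1,u_2,\dots$. Let $x$ be $r_v$ scaled to unit variance. Let $y_i$ be the coefficient vector of the unit-variance residual of $u_i$ on
$$S_i=\mathrm{pa}(v)\cup\{u_1,\dots,u_{i-1}\}.$$
Both $(y_i)$ and $(w_{vu_i})$ are bases for the linear combinations of $P$ that are uncorrelated with $\mathrm{pa}(v)$. By (2), the matrices $x\circ y_i$, over all $v$ and $i$, form an orthonormal basis of the range of $Q_H$.

For $y=y_i$,
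$$2\phi_{ab}(x\circ y)=(x_ay_b+y_ax_b)\big((\Sigma x)_a(\Sigma y)_b+(\Sigma y)_a(\Sigma x)_b\big).$$
The first factor vanishes unless $a,b\in P\cup\{v\}$. Since $\Sigma x$ vanishes on $P$, the second factor then vanishes unless one index is $v$. For $a=v$ and $b\in P$, the product is
$$x_v(\Sigma x)_v\,y_b(\Sigma y)_b=y_b(\Sigma y)_b.$$
Now $y$ is supported on $S_i\cup\{u_i\}$, while $\Sigma y$ vanishes on $S_i$, and $y^\top\Sigma y=1$. So the product equals $\mathbf 1\{b=u_i\}$. Summing over the basis proves (4).

By Cauchy–Schwarz,
$$\sum_{a,b}|\phi_{ab}(A)|\le\|A\|_F\|\Sigma A\Sigma\|_F\le K^2\|A\|_\Sigma^2.$$
Let $Q_H-Q_{H'}$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $A_i$. Then (4) gives
$$d(H,H')=\sum_{a\ne b}\Big|\sum_i\mu_i\phi_{ab}(A_i)\Big|\le K^2\sum_i|\mu_i|.\qquad∎$$

### A.2 Parameter Directions

**Lemma 2.** On a $K$-regular draw, let $z\in\mathbb R^m$, let $\Delta$ be diagonal, and put $\dot\Sigma=\partial_z\Sigma+\Delta\Sigma+\Sigma\Delta$, where $\partial_z$ differentiates $\theta$ in direction $z$. Then
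$$\|z\|+\|\Delta\|_F\le\Lambda^C\|\dot\Sigma\|_F.$$

*Proof.* For type (a), $\dot\Sigma=F\Sigma+\Sigma F^\top$ with $F=(I-B)^{-1}\partial_zB+\Delta$. This matrix is lower triangular with diagonal $\Delta$. Let $\Sigma=LL^\top$ be the Cholesky factorization in the causal order. Then $F'=L^{-1}FL$ is lower triangular, so
$$\|F'\|_F\le\|F'+F'^\top\|_F=\|L^{-1}\dot\Sigma L^{-\top}\|_F.$$
Thus $\|F\|_F\le K^2\|\dot\Sigma\|_F$. This bounds both $\Delta$ and $\partial_zB=(I-B)(F-\Delta)$.

For type (b), ancestrality makes each error uncorrelated with the parents of its vertex. Therefore
$$B_{v,\mathrm{pa}(v)}=\Sigma_{v,\mathrm{pa}(v)}\Sigma_{\mathrm{pa}(v),\mathrm{pa}(v)}^{-1},\qquad\Omega=(I-B)\Sigma(I-B)^\top.$$
These formulas remain valid after rescaling the variables, and their derivatives are bounded by $\Lambda^C$. Hence both
$$\partial_zB+\Delta B-B\Delta\qquad\text{and}\qquad\partial_z\Omega+\Delta\Omega+\Omega\Delta$$
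have norm at most $\Lambda^C\|\dot\Sigma\|_F$. The diagonal entries of the second are $2\Delta_{vv}\Omega_{vv}$, and $\Omega_{vv}\ge1/K$. This bounds $\Delta$, and then $z$. ∎

### A.3 Counting Coincidences

**Lemma 3.** Let $\zeta>0$. Outside an event of probability at most $p!\,(4p^8\varepsilon/(\zeta\sigma))^c$, the following holds whenever $\Sigma$ is positive definite. For every ordering $\pi$ and every set of pairs with $|\beta^\pi_{vu}|\le\varepsilon$, the Jacobian of those coefficients with respect to $\theta$ has fewer than $c$ singular values at least $\zeta$.

*Proof.* Suppose such a Jacobian has $c$ singular values at least $\zeta$. By Cauchy–Binet, the squares of its $c\times c$ minors sum to at least $\zeta^{2c}$. There are at most $p^{4c}$ minors, so one has modulus at least $(\zeta/p^2)^c$.

Fix an ordering, $c$ pairs and $c$ coordinates of $\theta$, and condition on the other coordinates. The chosen coefficients define a rational map $f$ from an open subset of $\mathbb R^c$ to $\mathbb R^c$. Let $Z$ be the set where $\Sigma$ is positive definite, $\|f\|_\infty\le\varepsilon$ and $|\det f'|\ge(\zeta/p^2)^c$.

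Entries of $\Sigma$ are polynomials in $\theta$ of degree less than $2p$. By Cramer's rule, each equation $f_i=y_i$ becomes a polynomial equation of degree at most $2p^2$. Points of $Z\cap f^{-1}(y)$ are nondegenerate solutions of this system. Bézout's theorem bounds their number by the product of the degrees, $(2p^2)^c$. The change-of-variables formula now gives
$$(\zeta/p^2)^c\,\mathrm{vol}(Z)\le\int_Z|\det f'|\le(2p^2)^c(2\varepsilon)^c.$$
The conditional density is at most $\sigma^{-c}$. A union bound over at most $p!\,p^{4c}$ choices completes the proof. ∎

### A.4 Completing the Proof

Apply Lemma 3 with $\zeta=\Lambda^{-C_1}$, for a sufficiently large absolute constant $C_1$. We may assume $\varepsilon\le\zeta$, since otherwise the theorem is vacuous. Take a regular draw outside the exceptional event. Let $H$ be any DAG that $\varepsilon$-fits, with an order $\pi$ witnessing the fit.

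The Jacobian of the coefficients of its nonadjacent pairs has norm at most $\zeta$ on a subspace of $\mathbb R^m$ of dimension at least $m-c+1$. Let $T$ consist of the perturbations in Lemma 2 with $z$ in this subspace and $\Delta$ arbitrary. By that lemma,
$$t:=\dim T\ge m+p-c+1.$$
Let $R$ be the orthogonal projection onto $T$.

Changing $\theta$ or rescaling the variables preserves the independences of $D$. Hence $Q_DR=0$, and
$$\|I-Q_D-R\|_1=|D|+p-t.$$

Rescaling changes $\beta^\pi_{vu}$ at rate $(\Delta_{vv}-\Delta_{uu})\beta^\pi_{vu}$. So (3) and Lemma 2 give
$$\eta:=\|Q_HR\|\le\Lambda^C(\zeta+\varepsilon)\le1/(2p^2).$$
Put $E=I-Q_H$ and write
$$E-R=(E-ERE)-(Q_HR+ERQ_H).$$
The first bracket is positive semidefinite, with trace at most $|H|+p-t+\eta^2t$. The second has trace norm at most $2\eta t$. Since $t\le p^2$,
$$\|Q_H-Q_D\|_1\le|H|+|D|+2p-2t+3\eta t\le|H|+|D|-2m+2c.$$
Substitute $m=|D|-e$ and apply Lemma 1. ∎

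## Appendix B: Proof of Theorem 2

We use two standard tail bounds.

- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2\exp(-t^2/2)$ (Davidson and Szarek, 2001).
- We have $|\chi^2_k-k|\le2\sqrt{kt}+2t$, except with probability $2\exp(-t)$ (Laurent and Massart, 2000).

Condition on a regular draw. Let $\ell$ be the log-likelihood, and let $\hat\ell_H$ be its maximum over the model of $H$.

*Step 1 (The deviance of $D$).* Except with probability $2\exp(-p)$, the eigenvalues $\mu_i$ of $\Sigma^{-1}\hat\Sigma$ satisfy $|\mu_i-1|\le C\sqrt{p/N}\le1/2$. Since $\Sigma$ is in the model of $D$,
$$\mathrm{dev}(D)\le N\sum_i(\mu_i-1-\log\mu_i)\le Cp^2.$$
A successful search therefore has
$$|\hat H|-|D|\le Cp^2/\lambda,\qquad \mathrm{dev}(\hat H)\le Cp^2\sqrt N.\tag{5}$$

*Step 2 (A second bound on surplus edges).* Consider the regression of $v$ on a set $S$. Twice the gain in conditional log-likelihood over the population parameters is $\chi^2_{|S|}+N(y-1-\log y)$, where $Ny\sim\chi^2_{N-|S|}$. Apply the tail bound with $t=(|S|+4)\log p$. Except with probability $O(p^{-2})$, this gain is at most $C(|S|+1)\log p$ for all $v,S$.

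Let $\Sigma_H$ be the covariance obtained by multiplying the true conditional laws of each vertex given its parents in $H$. Likelihood ratios have mean one, so
$$\Pr\{\ell(\Sigma_H)-\ell(\Sigma)>(2|H|+4)\log p\}\le p^{-2|H|-4}.$$
There are at most $p^{2h}$ DAGs with $h$ edges. Thus, except with probability $O(p^{-2})$, all $H$ satisfy
$$\mathrm{dev}(D)-\mathrm{dev}(H)\le2(\hat\ell_H-\ell(\Sigma))\le C(|H|+p)\log p.$$
The lower bound on $N$ ensures $\lambda\ge2C\log p$. Comparing scores and rearranging gives
$$|\hat H|-|D|\le2C(|D|+p)\log p/\lambda.\tag{6}$$

*Step 3 (The output fits).* Take a topological order $\pi$ of $\hat H$, with predecessor sets $P_v$. Then
$$\mathrm{dev}(\hat H)=N\sum_v\log\big(\hat s^2_{v\mid\mathrm{pa}(v)}/\hat s^2_{v\mid P_v}\big),$$
and each term is nonnegative. The eigenvalues of $\hat\Sigma$ lie in $[1/(2K),2K]$. So each nonparent $u\in P_v$ satisfies
$$(\hat\beta^\pi_{vu})^2\le2K\big(\hat s^2_{v\mid\mathrm{pa}(v)}-\hat s^2_{v\mid P_v}\big)\le4K^2\big(\exp(\mathrm{dev}(\hat H)/N)-1\big).$$
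Step 1 also gives $|\hat\beta^\pi_{vu}-\beta^\pi_{vu}|\le\Lambda^CN^{-1/2}$ for all orders simultaneously. By (5), $\hat H$ therefore $\varepsilon$-fits with $\varepsilon=\Lambda^CN^{-1/4}$.

*Step 4 (Conclusion).* Apply Theorem 1 with $c=\lceil16p\log p/\log N\rceil$. For $N\ge\Lambda^C$, its exceptional probability is at most $p!\,N^{-c/8}\le p^{-p}$. Combine its conclusion with (1), (5) and (6). The exceptional events have total probability $O(p^{-2})$ and contribute $O(1)$ to the expectation. ∎

## Appendix C: Proof of Theorem 3

We construct a random model on which every estimator has the stated average error.

### C.1 The Graphs

Put $n=\lfloor\sqrt e\rfloor$. Choose $k$ with $p^3\le2^k<2p^3$, and put $r=p-5n-k$, so $r\ge p/4$ for large $p$. The vertices are:

- $n$ *pairs* $(Y_j,Z_j)$;
- $n$ *probes* $X_i$;
- *background variables*, consisting of $2n$ switches $A_j,A'_j$, coarse variables $U_0,\dots,U_{k-1}$ and fine variables $W_1,\dots,W_r$.

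Call probes and background variables *outer*.

Independently for each $j$, choose one member of the pair uniformly as its *cause*, and call the other its *effect*. Let $S_j$ consist of a uniformly random subset of the coarse and fine variables, together with one switch. The switch is $A_j$ if the cause is $Y_j$, and $A'_j$ otherwise.

The graph $G$ has the following edges.

1. The parents of effect $j$ are cause $j$ and $S_j$.
2. Each probe has a bidirected edge to each cause.
3. Each pair member has a bidirected edge to every other pair member and background variable to which it is not already joined.

Only effects have parents, and they have no children, so $G$ is ancestral. To check maximality, recall that a connecting path lies among the ancestors of its endpoints and conditioning set. The outer vertices form an ancestral set with no edges, so they are separated given any set of other outer vertices. A probe is separated from an effect by that effect's parents, since a connecting path would have to pass through one of them as a noncollider. Thus $G$ is a MAG.

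Consider the DAG that is complete on the pair members and has an edge from every outer vertex to every pair member. Its $d$-separations involve only outer vertices, so they hold in $G$. It has $|G|+n^2$ edges. Hence the excess is at most $e$.

### C.2 The Covariances

Put $\eta=p^{-2}$ and $w=2^{-k}\eta$. Give the outer vertices identity covariance. Draw the entries below independently of each other and of $G$. Here $\approx x$ means uniform on $[x,x+p^{-8}]$.

| Entry | Value |
|---|---|
| Variances of $Y_j$ and $Z_j$ | $\approx6$ |
| Covariance of $Y_j$ and $Z_j$ | $\approx4-\eta$ |
| $(Y_j,Z_j)$ with $A_j$ | $\approx(2,1)$ |
| $(Y_j,Z_j)$ with $A'_j$ | $\approx(1,2)$ |
| $(Y_j,Z_j)$ with $U_i$ | $\approx(\sqrt{2^iw},-\sqrt{2^iw})$ |
| $Y_j$ or $Z_j$ with $W_s$ | uniform on $[p^{-2},2p^{-2}]$ |
| Any other covariance of a pair member with a pair member or background variable | $\approx0$ |

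Call this collection $h$. Independently draw the covariance $b_{ij}$ of probe $i$ with cause $j$ uniformly from $[p^{-2},2p^{-2}]$.

Let $t_j$ be the coefficient of cause $j$ in the regression of effect $j$ on its parents. Set the covariance of probe $i$ with effect $j$ to $t_jb_{ij}$. This completes $\Sigma$.

Drop the index $j$, and suppose the cause is $Y$. Let $F$ index the fine variables in $S$, and put $J=\sum_{U_i\in S}2^i$. Then $J$ is uniform on $\{0,\dots,2^k-1\}$. Writing $y_s=\Sigma_{YW_s}$ and $z_s=\Sigma_{ZW_s}$, we have
$$
t=\frac{\Sigma_{YZ}-\sum_{v\in S}\Sigma_{Yv}\Sigma_{Zv}}{\Sigma_{YY}-\sum_{v\in S}\Sigma_{Yv}^2}
=\frac{2-\eta+wJ-\sum_{s\in F}y_sz_s+O(p^{-7})}{2-wJ-\sum_{s\in F}y_s^2+O(p^{-7})}.\tag{7}
$$
The error terms do not involve the fine entries. In particular, $t=1+wJ-\eta/2+O(p^{-3})$. So $t$ lies in a fixed interval $\mathcal I$, centered at $1$, of length $\eta(1+O(1/p))$. The same formulas hold with $Y$ and $Z$ exchanged.

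Up to $o(1)$ in operator norm, $\Sigma$ is a direct sum of an identity matrix and $n$ blocks
$$\begin{pmatrix}I+M^2&M\\M&I\end{pmatrix},\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Their extreme eigenvalues are $(11\pm3\sqrt{13})/2$, which lie strictly inside $(1/12,12)$.

Define $B$ by regressing each effect on its parents, and put $\Omega=(I-B)\Sigma(I-B)^\top$. By construction, off-diagonal entries of $\Omega$ vanish wherever $G$ has no bidirected edge. Also $|B_{vu}|\le1+o(1)$. So these are $12$-regular parameters for $G$.

### C.3 Hiding the Conditioning Set

Split $\mathcal I$ into $Q=\lceil p^2\sqrt N\rceil$ equal bins. The next lemma adapts the collision argument for subset sums used by Impagliazzo and Naor (1996).

**Lemma 4.** Fix the cause of a pair, and let $\mu_h$ be the law of the bin of $t$ given $h$. Then
$$\mathbb E_h\|\mu_h-\mathrm{Uniform}\|_1=O(p^{-1/2}).$$

*Proof.* Suppose the cause is $Y$; the other case is identical. Draw $(J,F)$ and $(J',F')$ independently, giving $t$ and $t'$ for the same $h$. Except with probability $(3/4)^r$, there is an $s\in F\setminus F'$. Choose the first such $s$, and condition on everything except $J$ and $z_s$. This fixes $t'$.

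By (7), for each $J$ the variable $t$ is uniform on an interval. Its length is $L(1+O(1/p))$, where $L=y_sp^{-2}/2\ge pw/2$. When $J$ increases by one, the numerator in (7) rises and the denominator falls, each by $w(1+O(1/p))$. Both are $2+O(p^{-2})$, so the right endpoint of the interval increases by $w(1+O(1/p))$.

Any point therefore lies in at most $1+(L/w)(1+O(1/p))$ of these intervals. Averaging over $J$, the density of $t$ is at most $(1+O(1/p))/\eta$. It follows that
$$\mathbb E_h\sum_q\mu_h(q)^2=\Pr\{t,t'\text{ share a bin}\}\le\frac{1+O(1/p)}Q+(3/4)^r.$$
Since $r\ge p/4$ and $N\le\exp(p/10)$, we have $Q(3/4)^r=O(1/p)$. Conclude using
$$\|\mu_h-\mathrm{Uniform}\|_1^2\le Q\sum_q\mu_h(q)^2-1.\qquad∎$$

### C.4 Indistinguishability

Fix $j$. We couple the two choices of its cause, keeping $h$ and all choices for other pairs the same. Only the covariances between probes and $(Y_j,Z_j)$ can differ. These form two columns, of the form $(b,tb)$ under one choice and $(tb,b)$ under the other.

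First suppose $t$ were exactly uniform on $\mathcal I$. Describe the columns by their ratio and the first column. The two laws of the ratio, those of $t$ and $1/t$, differ by $O(\eta)$ in total variation. Given the ratio, the first columns are uniform on two cubes related by a scaling of $1+O(\eta)$. So the overall distance is $O(n\eta)=O(1/p)$.

By Lemma 4, the actual $t$ can be coupled to a uniform one within distance $1/Q$, with average failure probability $O(p^{-1/2})$. Hence the two covariance matrices can be coupled so that
$$\|\Sigma-\Sigma'\|_F=O(\sqrt n/Q)$$
except with probability $O(p^{-1/2})$. Both are well conditioned, so the Kullback–Leibler divergence between their $N$-sample laws is $O(Nn/Q^2)=O(p^{-3})$. By Pinsker's inequality, the laws of the data under the two choices differ by $O(p^{-1/2})$ in total variation.

Each of the $2n^2$ possible adjacencies between a probe and a pair member is present under exactly one choice of that pair's cause. Any estimator gets it wrong with probability at least $1/2-O(p^{-1/2})$. The expected error is therefore at least
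$$n^2(1-O(p^{-1/2}))\ge e-Ce^{3/4}.$$

This also proves the claim about orientation. A probe and a background variable form an unshielded collider at each cause. The probe, cause and effect form an unshielded noncollider. Hence the PAG directs the edge from cause to effect.

### C.5 Passing to Smoothed Models

Fix $G$. The vector $\xi=(h,b)$ is uniform on a box of dimension at most $p^2$, with sides at least $p^{-8}$. Let $\psi(\xi)$ list the edge parameters and the error variances of the pair members.

The map $\psi$ is invertible near the box. Its inverse reads entries from $\Sigma=(I+B)\Omega(I+B)^\top$, since $B^2=0$. Both maps are built from matrix products and inverses of well-conditioned matrices. Their first and second derivatives are bounded by $p^C$.

Now perturb each edge parameter independently by a uniform variable on $[0,\sigma]$. For a fixed perturbation $u$, the map
$$\xi\mapsto\psi^{-1}(\psi(\xi)+u)$$
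is injective and within $p^C\sigma$ of the identity, both in value and in derivative. It increases the density by a factor at most $1+p^C\sigma$, and it moves at most $p^C\sigma$ of the mass outside the box.

For $\sigma=p^{-C_0}$ with $C_0$ large, the joint law of graph and data therefore changes by at most $p^{-2}$ in total variation. The expected error changes by at most $1$, and $12$-regularity is preserved.

Given $G$ and $\xi$, the perturbed model is a smoothed model of type (b). At least one such model has expected error no smaller than the average. ∎

## Appendix D: Proof of Theorem 4

### D.1 Many Distinct Tests Produce a Near Zero

**Lemma 5.** Fix $c,\zeta\in(0,1)$. Let $\Gamma$ be a set of $M$ vectors in the unit ball of a Euclidean space, with pairwise distances at least $c$. Let $g$ be standard Gaussian. If $M\ge M_0(c,\zeta)$, then
$$\Pr\Big\{\min_{\gamma\in\Gamma}|\langle g,\gamma\rangle|\le M^{-1/2}\Big\}\ge1-\zeta.$$

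*Proof.* Implicit constants depend only on $c,\zeta$. Fix a small $\eta>0$. Let $F$ be spanned by the eigenvectors of $M^{-1}\sum_\gamma\gamma\gamma^\top$ with eigenvalue above $\eta^3$. Then $\dim F\le\eta^{-3}$.

Write $\gamma^\perp$ for the component orthogonal to $F$. The average of $\langle\gamma^\perp,\gamma'^\perp\rangle^2$ over ordered pairs is the sum of squares of the remaining eigenvalues, which is at most $\eta^3$. Thus at most $\eta M^2$ pairs have $|\langle\gamma^\perp,\gamma'^\perp\rangle|>\eta$.

A subspace of dimension at most $\eta^{-3}+1$ lies within $c/4$ of at most $M_1=(1+4/c)^{\eta^{-3}+1}$ members of $\Gamma$. This is because their projections are $c/2$-separated in its unit ball.

Condition on the projection $g_F$. With probability at least $1-\zeta/2$, the average of $\langle g_F,\gamma\rangle^2$ is at most $2/\zeta$. For large $M$, at least half the vectors then satisfy
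$$\langle g_F,\gamma\rangle^2\le8/\zeta,\qquad\|\gamma^\perp\|\ge c/4.$$
Among these vectors, let $Z$ count those with $|\langle g,\gamma\rangle|\le\varepsilon:=M^{-1/2}$. Each event has conditional probability $\Theta(\varepsilon)$, so $\mathbb EZ=\Theta(M\varepsilon)$. There are three kinds of pairs.

1. Suppose $|\langle\gamma^\perp,\gamma'^\perp\rangle|\le\eta$. The correlation is $O(\eta)$, the means are bounded and the variances are bounded below. On $[-1,1]^2$, the joint normal density is at most $1+O(\eta)$ times the product of its marginals.
2. Of the other pairs, suppose $\gamma'$ is at least $c/4$ from $F+\mathrm{span}(\gamma)$. The joint density is $O(1)$. These pairs contribute $O(\eta M^2\varepsilon^2)$ to $\mathbb EZ^2$.
3. At most $MM_1$ pairs remain. They contribute $O(MM_1\varepsilon)$.

Hence $\mathrm{Var}(Z)/(\mathbb EZ)^2=O(\eta+M_1M^{-1/2})$. Choose $\eta$ small and then $M$ large. Chebyshev's inequality gives conditional probability at most $\zeta/2$ that $Z=0$. ∎

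### D.2 Applying the Lemma

Let $b=1/(20\sqrt n)$. Let $R$ be the set of roots and $L$ the set of sinks. The tail bounds in Appendix B and Chernoff's bound show that, for some $\nu=\nu(\delta)>0$, the following hold with probability tending to one.

- The eigenvalues of $\hat\Sigma$ lie in $[1/2,2]$.
- We have $\|\hat\Sigma_{LL}-I\|\le1/20$, and the least singular value of $\hat\Sigma_{RL}$ is at least $1/50$.
- For each root $u$, all but $\delta n/8$ sinks $s$ have $\nu b\le|\hat\Sigma_{su}|\le b/\nu$.

Indeed, the singular values of $B_{LR}$ lie in $[1/40,1/5]$ with probability tending to one. The sampling error is $o(1)$ in operator norm and $o(b)$ entrywise.

Put $q=\lfloor\delta n/2\rfloor$. Fix a root $u$ and disjoint sets $A,T$ of $q$ sinks each. Below, $c$ denotes positive constants depending only on $\delta$.

By the pigeonhole principle, there are $A'\subseteq A$ with $|A'|\ge cn$ and $h\ge\nu b$ such that $h\le|\hat\Sigma_{su}|\le2h$ on $A'$. The Gilbert–Varshamov bound supplies at least $\exp(|A'|/8)$ subsets of $A'$ whose pairwise symmetric differences have size at least $|A'|/4$ (Massart, 2007, Lemma 4.7).

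For each such $S$, let $\beta_S=\hat\Sigma_{SS}^{-1}\hat\Sigma_{Su}$, padded with zeros. Since $\|\hat\Sigma_{SS}^{-1}-I\|\le1/19$, distinct sets satisfy
$$\|\beta_S-\beta_{S'}\|\ge h\sqrt{|A'|}\,\big(\tfrac12-\tfrac4{19}\big)\ge c.$$

Let $\mathbf X_S$ denote the data columns of $S$. Condition on the data for $R\cup A$. The columns $\mathbf X_v$, for $v\in T$, are then independent $\mathcal N(0,\Psi)$, where $\Psi=b^2\mathbf X_R\mathbf X_R^\top+I$. So the sample partial covariance of $u,v$ given $S$ equals $b\langle g_v,\gamma_S\rangle$, with independent standard Gaussian vectors $g_v$ and
$$\gamma_S=\frac{\Psi^{1/2}(\mathbf X_u-\mathbf X_A\beta_S)}{bN}.$$
The bounds above give
$$\|\gamma_S\|^2\le4+\frac2{b^2N}\le9,\qquad \|\gamma_S-\gamma_{S'}\|\ge\|\hat\Sigma_{RA}(\beta_S-\beta_{S'})\|\ge c.$$

The existence of $\exp(cn)$ vectors $\gamma_S$ with these two properties depends only on the conditioned data. When they exist, apply Lemma 5 to the vectors $\gamma_S/3$. Independently for each $v\in T$, with conditional probability $1-o(1)$, some $S\subseteq A$ gives a partial covariance of modulus at most $3b\exp(-an)$, where $a=a(\delta)>0$.

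The probability that this fails for all $v\in T$ is $(o(1))^q$. There are at most $4n\cdot3^n$ choices of $(u,A,T)$. So, with probability tending to one, every choice admits $v\in T$ and $S\subseteq A$ with
$$|\hat\rho_{uv\mid S}|\le6b\exp(-an)\le\exp(-an).$$
In a $\tau$-exhaustive graph, no root can therefore be adjacent to $2q$ sinks. At most a fraction $\delta$ of the true edges remain. ∎
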